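# Polynomial Iteration Bounds for Classical Methods by Repeated Squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morshedi and Tapia derived the Karmarkar algorithm by applying successive linear programming (SLP) to a squared-slack formulation. Their derivation needs a weighted norm and a linearization that is not a Taylor linearization. We show that both can be dropped if the slack variables are squared repeatedly.

Consider a linear program in $n$ variables in Karmarkar's form (feasible center, optimal value zero). Substitute $x=y^p$, where $p=2^k$ and $k\ge2$, and restrict $y$ to a sphere. Then SLP with Taylor linearizations and a Euclidean trust region of suitable fixed radius reaches relative accuracy $\varepsilon$ within $11n(2n/\varepsilon)^{2/(p-2)}\ln(2n/\varepsilon)$ iterations, whatever the data. Thus each further squaring at least halves the exponent, and about $\log_2\ln(n/\varepsilon)$ squarings give Karmarkar's bound. The Karmarkar algorithm is the limit $k\to\infty$. With one squaring, every choice of radii that keeps the iterates positive can require $\Omega(1/\varepsilon)$ iterations.

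With $O(\log(n\ln(3/\varepsilon)))$ squarings we obtain three further results. The same method needs $O(\sqrt n\ln(1/\varepsilon))$ iterations on a centered primal-dual pair. In Karmarkar's form, bounds polynomial in $n$ and $\ln(1/\varepsilon)$ hold for unit-step successive quadratic programming (SQP) with suitably scaled, well-conditioned Hessian approximations. They also hold for constant-step steepest descent on a Fletcher-type penalty function, which carries out a 1955 proposal of Camp. All bounds count iterations in exact arithmetic.

## 1. Preliminaries.

Throughout, $e=(1,\dots,1)^T$, $e_1$ is the first coordinate vector, and $\|\cdot\|$ is the 2-norm. Powers, quotients and logarithms of vectors are taken componentwise, and $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$. We fix $0<\varepsilon<1$.

Our linear program is

$$\text{minimize } c^Tx\quad\text{subject to } Ax=0,\quad e^Tx=n,\quad x\ge0, \tag{1.1}$$

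where $n\ge2$, $Ae=0$, $c^Te>0$, and the optimal value is zero. Let $x^*$ be a solution. For $x>0$ with $Ax=0$ we have $c^Tx>0$, and we put

$$\operatorname{gap}(x)=\frac{n\,c^Tx}{(e^Tx)(c^Te)}.$$

This is the relative objective value of the feasible point $nx/e^Tx$. Karmarkar (1984) showed that linear programming reduces to finding $x$ with $\operatorname{gap}(x)\le\varepsilon$, where $\ln(1/\varepsilon)$ is polynomial in the input length.

Morshedi and Tapia (1987) substitute $x=y^2$, which turns the normalization constraint into a sphere, and then apply SLP. They arrive at the Karmarkar algorithm after two choices that a general-purpose method would not make. The trust region is measured in a norm weighted by $Y^{-1}$. Also, the sphere is replaced by a hyperplane that is not tangent to it. The convergence proof must then be supplied by Karmarkar's potential function.

We ask whether a classical method can be polynomial with the ordinary norm, the Taylor linearization, and no merit function other than the objective.

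## 2. The Repeated Squared-Slack SLP Method.

A slack variable may be taken nonnegative, so it may in turn be written as a square. After $k$ substitutions we have $x=y^p$ with $p=2^k$. We normalize the last slack variable and obtain

$$\text{minimize } c^Ty^p\quad\text{subject to } Ay^p=0,\quad \|y\|^2=n. \tag{2.1}$$

For a solution $y$ of (2.1), a positive multiple of $y^p$ solves (1.1). The following algorithm takes Taylor linearizations of the objective, the constraints and the relation $x=y^p$.

**Repeated Squared-Slack SLP Algorithm.**

> Given a radius $\delta>0$
>
> **begin**
>
> $y=e$
>
> **do until** $\operatorname{gap}(y^p)\le\varepsilon$
>
> Compute $s$ as the solution of
> $$\text{minimize } c^TY^{p-1}s\quad\text{subject to } AY^{p-1}s=0,\quad y^Ts=0,\quad\|s\|\le\delta \tag{2.2}$$
> $\hat x=y^p+pY^{p-1}s$
>
> $y=\sqrt n\,\hat x^{1/p}/\|\hat x^{1/p}\|$
>
> **end do**
>
> **end**

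The step $s$ points along the negative Euclidean projected gradient. An iteration costs one projection and $O(nk)$ further multiplications and square roots.

For the analysis we write

$$\theta=2/p,\qquad x=y^p,\qquad w=y^2=x^\theta,\qquad u=ps/y,\qquad r=p\delta,$$

and $\|u\|_w^2=\sum w_iu_i^2$. Observe that $e^Tw=n$. Subproblem (2.2) becomes

$$\text{minimize } c^TXu\quad\text{subject to } AXu=0,\quad w^Tu=0,\quad\|u\|_w\le r. \tag{2.3}$$

The next iterate is

$$x_+=\hat x/N,\qquad \hat x=X(e+u),\qquad N=\Big(\frac1n\sum\hat x_i^\theta\Big)^{1/\theta}. \tag{2.4}$$

We call a step *moderate* if $|u_i|\le\frac12$ for every $i$.

## 3. The Karmarkar Algorithm as a Limit.

**PROPOSITION 3.1.** *Fix $r\in(0,\frac12]$ and $j\ge 0$, and let $k\to\infty$ with $\delta=r/p$. The $j$-th iterate $x$, rescaled so that $e^Tx=n$, tends to the $j$-th iterate $\bar x$ of the Karmarkar algorithm with radius $r$. The objective value in (2.1) tends to $c^T\bar x/(\prod\bar x_i)^{1/n}$.*

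*Proof.* At $\theta=0$ we have $w=e$, so (2.3) is Karmarkar's subproblem. The power mean $N$ extends continuously to $\theta=0$ as the geometric mean.

Since $AXe=0$ and $w^Te\ne0$, the subspace in (2.3) has constant dimension. The objective is not identically zero on it (see the proof of Lemma 4.2). Hence the solution depends continuously on $(x,\theta)$, and the result follows by induction on $j$. ∎

*Remark.* The limiting objective is $\exp(\phi/n)$, where $\phi$ is Karmarkar's potential function. Thus the weighted norm, the Karmarkar approximation and the potential function are limits of the Euclidean norm, the tangent plane and the objective.

## 4. Two Properties of the SLP Step.

**LEMMA 4.1.** *A moderate step satisfies $\exp(-r^2/n)\le N\le1$.*

*Proof.* The number $N$ is the power mean of order $\theta\le1$ of the $1+u_i$, with weights $w_i/n$. It lies between their geometric mean and their arithmetic mean. The latter is 1, since $w^Tu=0$. For the former use $\ln(1+u_i)\ge u_i-u_i^2$. ∎

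For $z$ with $Az=0$ define

$$B_z(x)=\sum z_ix_i^{\theta-1}=w^T(z/x).$$

**LEMMA 4.2.** *Let $u$ solve (2.3), and put $f=c^Tx$ and $\Delta=-c^TXu/f$. Then*

$$\Delta\ge \frac rn\sqrt{\min w_i}. \tag{4.1}$$

*With $t=r^2/\Delta$, every $z$ with $Az=0$ satisfies*

$$\sum z_ix_i^{\theta-1}u_i=t\Big(\frac{B_z(x)}n-\frac{c^Tz}f\Big). \tag{4.2}$$

*Proof.* The vector $d_z=z/x-(B_z/n)e$ satisfies both equality constraints in (2.3). Moreover,

$$c^TXd_z=c^Tz-fB_z/n,\qquad \|d_z\|_w\le\|z/x\|_w .$$

For $z=x^*$, nonnegativity gives $\|z/x\|_w\le B_z/\sqrt{\min w_i}$. Scaling $d_{x^*}$ to length $r$ proves (4.1).

In the inner product defined by $w$, the solution $u$ is a negative multiple of the projected gradient. Hence $\sum w_iu_id_i=-t\,c^TXd/f$ for every $d$ satisfying the equality constraints. The constant is identified by taking $d=u$. Taking $d=d_z$ and using $w^Tu=0$ gives (4.2). ∎

## 5. The Effect of Each Squaring.

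**THEOREM 5.1.** *Consider problem (1.1) with $k\ge2$, and put*

$$\omega=\Big(\frac{\varepsilon}{2n}\Big)^{2/(p-2)},\qquad\delta=\frac{\omega}{2p\sqrt n}.$$

*Then every step of the repeated squared-slack SLP algorithm is moderate and decreases the objective of (2.1). The algorithm stops after at most*

$$11\,n\Big(\frac{2n}{\varepsilon}\Big)^{2/(p-2)}\ln\frac{2n}{\varepsilon}$$

*iterations. In particular, if $p\ge2+2\ln(2n/\varepsilon)$, it stops after at most $30n\ln(2n/\varepsilon)$ iterations.*

*Proof.* The objective does not grow near the boundary, so we must show separately that no variable becomes too small. Put $a=1-\theta\in[\frac12,1)$ and $\Psi_z(x)=c^Tx\,B_z(x)$. We prove by induction that

$$\Psi_e(x)\le2n\,c^Te. \tag{5.1}$$

This holds at $x=e$.

Consider an iterate that satisfies (5.1) and has $\operatorname{gap}(x)>\varepsilon$. The power mean inequality gives $e^Tx\ge n$, so $f>\varepsilon c^Te$. By (5.1), $x_i^a\ge\varepsilon/(2n)$, and therefore $w_i\ge\omega$ for every $i$. Since $r=\omega/(2\sqrt n)$,

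$$|u_i|\le r/\sqrt\omega\le\tfrac12 .$$

Thus the step is moderate, $\hat x>0$ and $\Delta<1$. From (4.1) we get $t\le nr/\sqrt\omega\le n/2$, that is, $r^2/n\le\Delta/2$. Lemma 4.1 now gives

$$c^Tx_+=(1-\Delta)f/N\le \exp(-\Delta/2)f. \tag{5.2}$$

Let $z\ge0$ satisfy $Az=0$. Bernoulli's inequality gives

$$(1+u_i)^{-a}\le1+a\Big(\frac1{1+u_i}-1\Big)\le1-au_i+2au_i^2 .$$

Because $r^2=t\Delta$, we also have

$$2u_i^2\le\frac{2r^2}\omega=\sqrt{\frac{t\Delta}n}\le\frac t{2n}+\frac\Delta2 .$$

Combining these estimates with (4.2) and $N\le1$ yields

$$B_z(x_+)\le B_z(\hat x)\le\Big(1+\frac\Delta2\Big)B_z(x)-\frac{at}{2n}\Big(B_z(x)-\frac{2n\,c^Tz}f\Big).$$

Multiply by (5.2) and use $(1+\Delta/2)\exp(-\Delta/2)\le1$. The result is

$$\Psi_z(x_+)\le(1-\eta)\Psi_z(x)+\eta\cdot 2n\,c^Tz,\qquad \eta=\frac{at}{2n}\exp(-\Delta/2). \tag{5.3}$$

Here $t/(7n)\le\eta\le\frac14$. The choice $z=e$ shows that (5.1) is preserved.

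Now suppose that iterates $0,\dots,K$ all have gap greater than $\varepsilon$, and put $\ell=\ln(2n/\varepsilon)$. By (5.2),

$$\sum_{j<K}\Delta_j\le2\ell .$$

Next take $z=x^*$ in (5.3). Initially $\Psi_{x^*}=n\,c^Te$, while at iterate $K$

$$\Psi_{x^*}(x)=f\sum\frac{x_i^*w_i}{x_i}\ge\frac{f\omega n}{e^Tx}>\omega\varepsilon\,c^Te .$$

Since $c^Tx^*=0$ and $\omega\ge\varepsilon/(2n)$, it follows that

$$\sum_{j<K}t_j\le7n\ln\frac n{\omega\varepsilon}\le14n\ell .$$

The Cauchy–Schwarz inequality gives

$$Kr=\sum_{j<K}\sqrt{t_j\Delta_j}\le\sqrt{28n}\,\ell .$$

Hence $K\le10.6\,n\ell/\omega$. Since $n\ell>2.5$, we have $K+1\le11n\ell/\omega$. Under the last hypothesis of the theorem, $1/\omega\le\exp(1)$. ∎

*Remark.* For $k=2,3,4,5$ the exponent is $1,\frac13,\frac17,\frac1{15}$. Neither the radius nor the bound involves $A$ or $c$, and no nondegeneracy assumption is made.

## 6. Deficiencies of Too Few Squarings.

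**THEOREM 6.1.** *Let $\varepsilon\le1/24$. In each of the following cases there is a problem (1.1) with $n\le4$ on which the algorithm needs the stated number of iterations.*

(i) *If $k=1$ and the radii vary in any way that keeps the iterates positive, it needs at least $1/(8\varepsilon)$ iterations.*

(ii) *If $k=1$, the radius is fixed and all steps are moderate, it needs $\exp(\Omega(1/\varepsilon))$ iterations as $\varepsilon\to0$.*

(iii) *If $k\ge1$, the radius is fixed and all steps are moderate, it needs at least $\frac p2(\varepsilon^{-1/p}-1)$ iterations.*

*Proof.* Put $\gamma=4\varepsilon\le\frac16$. When $k=1$ we have $N=1$, and (4.2) shows that

$$z^Tu=0\quad\text{whenever}\quad Az=0,\ e^Tz=0,\ c^Tz=0. \tag{6.1}$$

(i) Take $n=3$, $A=0$ and $c=(\gamma,0,1)^T$. By (6.1), $u_1=(1-\gamma)u_2+\gamma u_3$. Since $1+u_3>0$, a step multiplies $x_1/x_2$ by at least $1-\gamma$. At termination $x_1\le\frac7{24}$ and $x_3\le\frac7{144}$, so $x_1/x_2<\frac12$. This takes at least $1/(2\gamma)$ steps.

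(ii) Take $n=4$, $c=(\gamma,0,1,0)^T$ and the single constraint

$$(1+2\gamma)x_3-x_4=\gamma(3x_1-x_2). \tag{6.2}$$

A multiple of $(0,1,0,\gamma)^T$ is feasible with value zero. Let

$$m_3=\gamma,\qquad m_4=\gamma(5+\gamma)/(1+\gamma),\qquad m_2=1-m_3-m_4 .$$

Then $m_3+m_4\le6\gamma\le1$, and (6.1) gives $u_1=m_2u_2+m_3u_3+m_4u_4$. By the inequality between arithmetic and geometric means,

$$x_1\ge x_2^{m_2}x_3^{m_3}x_4^{m_4} \tag{6.3}$$

at all iterates and on the segments joining them.

At termination $x_1\le\frac7{24}$ and $x_3\le\frac7{144}$. Together with (6.2) and $e^Tx=4$, this forces $3x_1<x_2$. So some segment contains a point with $3x_1=x_2$. There (6.2) and (6.3) give $x_3,x_4=O(\zeta)$, where $\zeta=3^{-1/(6\gamma)}$.

This step is moderate, so it changes $x_3$ and $x_4$ by $O(\zeta)$. By the two linear constraints it changes $x_1$ and $x_2$ by $O(\zeta/\gamma)$. Therefore

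$$r^2=\sum x_iu_i^2\le\tfrac12\sum|x_iu_i|=O(\zeta/\gamma).$$

Every step changes $x_1$ by at most $2r$, so at least $1/(3r)$ steps are needed.

(iii) Take $n=2$, $A=0$ and $c=e_1$. Put $\alpha=y_1/y_2\le1$ and $b=r/(\sqrt2\,\alpha)$. Then $u=(-b,b\alpha^2)^T$ with $b\le\frac12$. A step multiplies $\alpha^p=x_1/x_2$ by at least

$$(1-b)/(1+b)\ge3^{-2b}\ge\tfrac13 .$$

Hence it decreases $\alpha$ by at most $2.2\,r/(\sqrt2\,p)$.

At termination $\alpha^p\le\varepsilon$, so the last step starts with $\alpha^p\le3\varepsilon$. It follows that $r/\sqrt2\le\frac12(3\varepsilon)^{1/p}$. Thus every step decreases $\alpha$ by at most $2\varepsilon^{1/p}/p$, while the total decrease is at least $1-\varepsilon^{1/p}$. ∎

*Remark.* Let $\varepsilon=2^{-L}$ and $n\le L$. By Theorems 5.1 and 6.1(iii), the fixed-radius algorithm with moderate steps admits a bound polynomial in $L$ if and only if $2^k=\Omega(L/\log L)$.

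## 7. The Klein Formulation.

Klein (1955) used squared slacks to arrive at the equations $x_i\lambda_i=0$. Minimizing the sum of these products improves the dependence on $n$ and does not require the optimal value.

In this section only, consider a standard-form linear program with constraints $Ax=Ae$, $x\ge0$. Suppose that $\lambda=e$ is a feasible dual slack. The embedding of Ye, Todd and Mizuno (1994) reduces any linear program to this case. Put $\nu=2\lceil\sqrt n\,\rceil$ and $m=2n+\nu$, and let $V\subset\mathbb R^m$ be the subspace of vectors

$$z=(x,\lambda,\tau,\dots,\tau)\quad\text{with}\quad A(x-\tau e)=0,\quad\lambda-\tau e\in\operatorname{range}(A^T).$$

We apply the algorithm of Section 2, starting at $y=e$, to

$$\text{minimize } x^T\lambda\quad\text{subject to } z=y^p\in V,\quad\|y\|^2=m. \tag{7.1}$$

The subproblem now uses the Taylor linearization of $x^T\lambda$ as its objective. Lemma 4.1 applies with $m$ in place of $n$.

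**THEOREM 7.1.** *Let $K=\lceil70\nu\ln(1/\varepsilon)\rceil$, $p\ge400K$ and $\delta=1/(10p)$. After $K$ iterations on (7.1), the pair $(x/\tau,\lambda/\tau)$ is strictly feasible and has duality gap at most $n\varepsilon$.*

*Proof.* Here $r=\frac1{10}$ and $\theta K\le\frac1{200}$. If $\|\ln z\|\le K$, then $\|w-e\|\le0.01$ and $\|u\|\le0.11$. By Lemma 4.1 the iteration then changes $\ln z$ by a vector of norm less than 1. By induction, these bounds hold throughout the $K$ iterations.

On $V$ we have $x^T\lambda=\tau(e^Tx+e^T\lambda-n\tau)$. Hence $\varphi(z)=\ln x^T\lambda$ is concave on the positive part of $V$. Define

$$h_i=\frac m2\,\frac{x_i\lambda_i}{x^T\lambda}-1 .$$

Let $a$ and $b$ be the orthogonal projections of $h$ onto $\operatorname{null}(AX)$ and $\operatorname{diag}(\lambda)^{-1}\operatorname{range}(A^T)$, respectively. Put $d=-(a,b,0)$. We claim that $\|d\|\ge\frac14$.

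Suppose not. The vector $(h-a)/x$ lies in $\operatorname{range}(A^T)$ and $(h-b)/\lambda$ lies in $\operatorname{null}(A)$. Therefore

$$\sum\frac{(h_i-a_i)(h_i-b_i)}{1+h_i}=0 .$$

If $h_i\le-\frac12$, the numerator is at least $h_i^2/4$. Otherwise the denominator exceeds $\frac12$, and we use

$$(h_i-a_i)(h_i-b_i)=\tfrac12h_i^2+\tfrac12(h_i-a_i-b_i)^2-\tfrac12(a_i^2+b_i^2).$$

Adding the two cases and applying the Cauchy–Schwarz inequality gives

$$\|d\|^2\ge\frac14\sum\frac{h_i^2}{1+h_i}\ge\frac14\,\frac{(\nu/2)^2}{m/2}\ge\frac18 ,$$

which is a contradiction.

The direction $d'=d-(w^Td/m)e$ satisfies the equality constraints of the subproblem, and $\|d'\|_w\le1.005\|d\|$. The derivative of $\varphi$ along $\operatorname{diag}(z)d'$ is

$$-\frac2m\big(\|d\|^2+(w-e)^Td\big)\le-\frac{0.47}m\|d'\|_w .$$

By concavity and Lemma 4.1, each iteration decreases $\varphi$ by at least $(0.47r-2r^2)/m\ge1/(40m)$. So the final value of $\mu=x^T\lambda/n$ satisfies $m\ln\mu\le-K/40$.

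It remains to bound $\tau$. From

$$m=\sum\exp(\theta\ln z_j)\le m+\theta\sum\ln z_j+\theta^2K^2$$

we get $\sum\ln z_j\ge-K/200$. Also $\sum\ln z_j\le n\ln\mu+\nu\ln\tau$. Consequently

$$\nu\ln(\mu/\tau^2)\le m\ln\mu+K/100\le-K/70,$$

and $\mu/\tau^2\le\varepsilon$. ∎

## 8. Infeasible Iterates.

So far we have linearized the relation $x=y^p$, which keeps the iterates feasible. A general-purpose method would instead replace $y$ by $y+s$. Morshedi and Tapia (1987, Section 8) leave open how to handle the resulting infeasibility. We now show that it can be controlled by estimates that do not involve the data.

We return to (1.1) and assume that $A$ has full row rank and $c=e_1$. To arrange the latter, adjoin the variable $c^Tx/c^Te$. Accuracy $\varepsilon$ for the enlarged problem implies accuracy $\varepsilon$ for the original one. For $y>0$, problem (2.1) is then equivalent to

$$\text{minimize } y_1\quad\text{subject to } Ay^p=0,\quad\|y\|^2=n. \tag{8.1}$$

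Let $Q$ be the orthogonal projector onto $\operatorname{range}(Y^{p-1}A^T)$, and put $q=q(y)=Qy$. Thus $-q/p$ is the shortest Newton correction for $Ay^p=0$.

From now on $\ell=\ln(3/\varepsilon)$. We call $y$ *final* if $y_1^p\le\varepsilon/3$. A positive point that is not final satisfies

$$1-y_1<\ell/p. \tag{8.2}$$

**LEMMA 8.1.** *Suppose that $\|y-e\|\le\frac14$ and $\|q\|\le\frac14$.*

(i) *There is a unit vector $d$ with $Qd=0$, $y^Td=0$ and $d_1\le-1/(5n)$.*

(ii) *If $Q(y+ps)=0$ and $p\|s\|\le\frac14$, then $\|q(y+s)\|\le2p^2\|s\|^2$.*

(iii) *If $y$ is final and $\|y\|\ge\sqrt n-1/(4p)$, then $\tilde x=Y^{p-1}(y-q)$ is positive, $A\tilde x=0$ and $\operatorname{gap}(\tilde x)\le\varepsilon$.*

*Proof.* (i) Put $\bar y=y-q$. Let $v$ be the positive multiple of $Y^{1-p}x^*$ with $y^Tv=\|\bar y\|^2$. Then $Qv=0$, $v\ge0$ and $v_1=0$. The vector $v-\bar y$ is annihilated by $Q$ and is orthogonal to $y$ and $\bar y$. Its first component is at most $-\frac12$, and

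$$\|v-\bar y\|\le\|v\|\le e^Tv\le\tfrac43y^Tv\le\tfrac43\|y\|^2\le\tfrac52n .$$

Normalizing it gives $d$.

(ii) Put $\xi=s/y$, so that $|p\xi_i|\le\frac13$. The remainders $R_i=(1+\xi_i)^p-1-p\xi_i$ satisfy $0\le R_i\le p^2\xi_i^2$, and

$$A(y+s)^p=AY^pR=A\operatorname{diag}(y+s)^{p-1}v,\qquad v_i=y_iR_i(1+\xi_i)^{1-p}.$$

Hence $q(y+s)$ is an orthogonal projection of $v$. Since $(1+\xi_i)^{p-1}\ge\frac23$ and $y_i\ge\frac34$, we have $|v_i|\le2p^2s_i^2$.

(iii) We have $A\tilde x=0$ and $\frac23y^p\le\tilde x\le\frac43y^p$. Also $e^Ty^p\ge n(\|y\|/\sqrt n)^p\ge\frac34n$. Therefore $n\tilde x_1/e^T\tilde x\le\frac89\varepsilon$. ∎

## 9. The SQP Method with Unit Steps.

Starting at $y=e$, the SQP method for (8.1) chooses a symmetric matrix $H$ and solves

$$\text{minimize } s_1+\tfrac12s^THs\quad\text{subject to } Ay^p+pAY^{p-1}s=0,\quad\|y\|^2+2y^Ts=n. \tag{9.1}$$

It then replaces $y$ by $y+s$. There is no line search or trust region.

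**THEOREM 9.1.** *Let $\kappa\ge1$, $p\ge50\kappa n\ell$ and $\beta=48\kappa p$. At each iteration let $H$ be any symmetric matrix with eigenvalues in $[\beta,\kappa\beta]$. Then the SQP method reaches a final point within $1+2400\kappa^2n^2\ell$ iterations. The first final point satisfies the hypotheses of Lemma 8.1(iii).*

*Proof.* Let $s_-$ be the preceding step, with $s_-=0$ initially. We maintain by induction

$$\|y-e\|\le\tfrac14,\qquad\|s_-\|\le2/\beta,\qquad\|q\|\le2p^2\|s_-\|^2,\qquad\|y\|^2=n+\|s_-\|^2 .$$

These imply $\|q\|\le\frac14$ and $\|\bar y\|\ge1$. The vector

$$s_0=-\frac qp-\frac{\|s_-\|^2/2-\|q\|^2/p}{\|\bar y\|^2}\,\bar y$$

is feasible for (9.1), and

$$\|s_0\|\le3p\|s_-\|^2\le1/(4\kappa\beta).$$

At the solution, $e_1+Hs$ is orthogonal to $s-s_0$. Therefore

$$s_1+s^THs\le(1+\kappa\beta\|s\|)\|s_0\|. \tag{9.2}$$

This gives $(\beta\|s\|)^2\le\frac54\beta\|s\|+\frac14$, so $\|s\|\le2/\beta$. Lemma 8.1(ii) and (9.1) now give the last three induction hypotheses at $y+s$.

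The right side of (9.2) is at most $9\kappa p\|s_-\|^2\le\frac12\beta\|s_-\|^2$. Summing over the steps taken so far, we obtain

$$1-y_1\ge\tfrac12\sum s^THs. \tag{9.3}$$

The vector $e_1+Hs$ is also orthogonal to the vector $d$ of Lemma 8.1(i), so $\|Hs\|\ge1/(5n)$. It follows that

$$s^THs\ge\frac1{25n^2\kappa\beta}\qquad\text{and}\qquad s^THs\ge\frac{\|s\|}{5n\kappa}.$$

Suppose that iterate $K$ is not final. Then (8.2) and (9.3) give

$$K\le2400\kappa^2n^2\ell,\qquad\|y-e\|\le10n\kappa\ell/p\le\tfrac15 .$$

The next step has length at most $2/\beta\le\frac1{20}$, which completes the induction. ∎

## 10. The Camp Method.

Camp (1955) suggested combining squared slacks with a penalty function, to be minimized by steepest descent or by a trajectory method. We consider

$$G(y)=y_1+\|q(y)\|^2+p^2(\|y\|-\sqrt n)^2,$$

$$F(y)=y_1+\rho\|Ay^p\|^2+p^2(\|y\|-\sqrt n)^2.$$

The function $F$ uses the ordinary quadratic penalty. In $G$ the residual is normalized by the constraint Jacobian, in the manner of Fletcher (1970):

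$$\|q\|^2=(Ay^p)^T(AY^{2p-2}A^T)^{-1}Ay^p .$$

**THEOREM 10.1.** *Consider problem (8.1) with $p\ge100n\ell$, and start at $y=e$.*

(i) *The iteration $y_+=y-\nabla G(y)/(8p^2)$ reaches a final point within $1+1600n^2p\ell$ steps. For the least admissible $k$ this is $O(n^3\ell^2)$.*

(ii) *Let $\rho\ge(4/3)^{2p}/\sigma^2$, where $\sigma$ is the least singular value of $A$. The trajectory $\dot y=-\nabla F(y)$ reaches a final point within time $n/4$ and arc length $1/20$.*

*In both cases the first final point satisfies the hypotheses of Lemma 8.1(iii).*

*Proof.* (i) Differentiation gives

$$\nabla\|q\|^2=2pq-2(p-1)q^2/y,\qquad q'(y)=pQ+(p-1)(I-2Q)\operatorname{diag}(q/y).$$

Where $\|y-e\|\le\frac14$ and $\|q\|\le\frac14$, we therefore have $\|q'\|\le\frac43p$. There the Hessian of $\|q\|^2$ has norm at most $\frac{40}9p^2+\frac29p\le5p^2$, and so $\|\nabla^2G\|\le7p^2$.

Suppose that $y$ is not final, $\|y-e\|\le\frac15$ and $G(y)\le1$. By (8.2),

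$$\|q\|\le0.1,\qquad p\,\big|\|y\|-\sqrt n\big|\le0.1. \tag{10.1}$$

Thus $\|\nabla G\|\le p/2$, and the step has length at most $1/(16p)$. By the bound on $q'$ and continuity, $\|y-e\|$ and both quantities in (10.1) stay below $\frac14$ along the step. Consequently

$$G(y)-G(y_+)\ge\frac{\|\nabla G\|^2}{16p^2}=\tfrac12\|\nabla G\|\,\|y_+-y\|. \tag{10.2}$$

We claim that $\|\nabla G\|\ge1/(10n)$. If $\|q\|^2\le1/(30np)$, take the inner product with the vector $d$ of Lemma 8.1(i) to obtain

$$\|\nabla G\|\ge\frac1{5n}-\frac83p\|q\|^2\ge\frac1{10n}.$$

Otherwise $p\|q\|\ge1.8$. The vector $q-(\|q\|^2/\|y\|^2)y$ is orthogonal to $y$ and has norm at most $\|q\|$. Taking the inner product with it gives

$$\|\nabla G\|\ge1.98p\|q\|-1-\tfrac83p\|q\|^2\ge1.7p\|q\|-1>1 .$$

This proves the claim.

At a point that is not final, the total decrease of $G$ is less than $\ell/p$. By (10.2), the number of steps taken is at most $1600n^2p\ell$, and their total length is at most $20n\ell/p\le\frac15$. Hence our suppositions persist until a final point is reached.

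(ii) For $\|y-e\|\le\frac14$, the least singular value of $AY^{p-1}$ is at least $\sigma(3/4)^{p-1}$. Thus $\|q\|^2\le\rho\|Ay^p\|^2$. Since $F\le1$ along the trajectory, (10.1) holds as long as the trajectory is in this ball and is not final.

The vector $\nabla F-e_1$ is orthogonal to $d$, so $\|\nabla F\|\ge1/(5n)$. The arc length is therefore at most $5n\ell/p\le\frac1{20}$, and the trajectory cannot leave the ball before becoming final. The elapsed time is at most $25n^2\ell/p\le n/4$. ∎

## 11. General Comments on Repeated Squaring.

Classical methods are good at achieving modest accuracy. When $p$ is of order $\ln(1/\varepsilon)$, reducing a slack variable by a constant factor reduces its $p$-th power by the factor $\varepsilon$. One expects to pay for this through the curvature of the constraints. Lemma 8.1(ii) shows that, near $e$, a tangent step $s$ needs a correction of only $O(p\|s\|^2)$, however badly $A$ is conditioned. The gain is exponential in $p$, and the price is linear.

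The results have the following limits.

- Theorem 7.1 matches the usual interior-point iteration bound and does not improve it.
- For $k\ge2$ our lower bound concerns a fixed radius only.
- Evaluating $\nabla G$ requires a projection. Evaluating $\nabla F$ does not, but its trajectory is stiff, so Theorem 10.1(ii) is not an iteration bound.
- We do not analyze rounding errors or claim superlinear convergence.

## 12. A Historical Overview of Power Substitutions in Linear Programming.

Our account of Klein (1955) and Camp (1955) follows Morshedi and Tapia (1987). The sphere, the linearized update and the renormalization in Section 2 are taken from that paper. The search direction is that of the gradient projection method of Rosen (1961). The use of $x^*$ to bound the projected gradient in Lemmas 4.2 and 8.1(i) is Karmarkar's.

Gill, Murray, Saunders, Tomlin and Wright (1986) related the Karmarkar algorithm to the logarithmic barrier method. Bayer and Lagarias (1989) studied its trajectories, and Karmarkar (1990) described the underlying Riemannian metric. Proposition 3.1 approximates that metric by a Euclidean one. The objective of (7.1) similarly approximates the potential function of Tanabe and of Todd and Ye (1990). The estimate $\|d\|\ge\frac14$ in Section 7 is a version of the key estimate of Gonzaga and Todd (1992).

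Power substitutions and power scalings have appeared before. Evtushenko and Zhadan (1994) derived gradient projection methods from changes of variables, and Saigal (1996) studied the convergence of affine scaling with a general power of $X$. Woodworth et al. (2020) showed that gradient flow in $y$, with $x=y^p$, is governed by the potential $\sum x_i^{2/p}$. Our quantity $B_z$ is proportional to a directional derivative of that potential. The bound closest in form to Theorem 5.1 is that of den Hertog, Roos and Terlaky (1994) for Newton's method on inverse barrier functions. It too contains a power of $n/\varepsilon$ that disappears in the logarithmic limit.

Squared variables have recently been reconsidered by Li, McKenzie and Yin (2021), Ding and Wright (2023), Levin, Kileel and Boumal (2024) and Tang and Toh (2024). This work concerns a single squaring. It gives optimality conditions, convergence theorems, and complexity bounds that involve powers of $1/\varepsilon$ and constants of the problem. We know of no earlier bound for unweighted gradient projection, unit-step SQP or penalty steepest descent on such a formulation that is independent of the data and polynomial in $n$ and $\ln(1/\varepsilon)$.
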